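# Karmarkar's algorithm: the effect of one more variable in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell (1989) showed that Karmarkar's algorithm with exact line searches can converge to a wrong point when the constraints are the tangents of a circle. He remarked that, with infinitely many constraints, homogeneity of the potential function conflicts with its being infinite on the boundary. For every convex body we construct a countable weighted system of linear constraints, in one extra variable, whose potential function has both properties. The unchanged algorithm then converges from every interior point, for every linear objective whose optimal value is known. For a fixed smooth body of positive curvature and a fixed starting point, suitable weights give accuracy $\varepsilon$ in $O(\varepsilon^{-\theta})$ iterations, where $\theta$ is any prescribed positive number. If one parameter of the weights may depend on $\varepsilon$, the bound becomes $\exp(O((\log\log\varepsilon^{-1})^2))$. We also show that the usual convergence theorem cannot be recovered. In two or more dimensions, unless the body is a polytope, no choice of extra variables and weights keeps the reduction in the potential function away from zero for all objectives and interior points.

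## 1. Introduction

The theory of the algorithm of Karmarkar (1984) rests on the fact that every iteration reduces a potential function by a definite amount. If there are $n$ inequality constraints, and if the logarithms of their residuals are averaged, then this amount is of magnitude $1/n$. Thus the guarantee is lost when a curved region is described by all of its tangents.

Powell (1989) found that the loss is real. He expressed the algorithm in a form that accepts general inequalities, applied it to the unit disc, and proved that the iterates can tend to a boundary point that is not optimal. His potential function is finite on the circle, and he observed that an attempt to make it infinite there runs against the homogeneity that the algorithm needs. Later he showed that a discrete example can require about $n/20$ iterations (Powell, 1993).

We ask how much of the finite theory can be retained if the algorithm is left alone, but the region may be given as the projection of a set in a few more variables. We find that one extra variable restores convergence for every convex body. Further, for the disc and other smooth bodies of positive curvature, the weights can be chosen so that the number of iterations grows more slowly than any prescribed power of $1/\varepsilon$. A finite version has three variables and $n$ equally weighted constraints, one constraint being repeated many times. It approximates the disc, and accuracy $1/n$ is reached from a fixed starting point in $\exp(O((\log\log n)^2))$ iterations. On the other hand, a uniform guarantee for single iterations is possible only for polytopes. Our rates therefore come from an analysis of whole sequences of exact line searches, which is the main technical contribution.

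Interior point methods for semi-infinite programming are studied by Ferris and Philpott (1989), Todd (1994) and Tunçel and Todd (1996). The last of these papers gives iteration bounds for some classes of smooth problems. Vanderbei (1995) proves an analogue of Powell's failure for affine scaling. In the finite case, limits on the reduction in the potential function are given by McDiarmid (1990) and Anstreicher (1991).

Two known ways of treating the disc give bounds that are polynomial in $\log\varepsilon^{-1}$. One can replace the barrier term by a self-concordant function (Nesterov and Nemirovskii, 1994), or one can employ a polyhedral approximation with $O(\log\varepsilon^{-1})$ extra variables (Ben-Tal and Nemirovski, 2001). Our question is different, because we keep both the form of the potential function and a fixed number of variables. We borrow the idea of projecting a locally polyhedral set, which goes back at least to Klee (1959), the nets of Dudley (1974), and the normalization by which Bayer and Lagarias (1991) identify the algorithm with Newton's method.

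Section 2 specifies the algorithm, and Section 3 proves the negative result on single iterations. The example is constructed in Section 4. Section 5 analyses sequences of iterations, and Section 6 applies this work to the example and to finite problems. Some limitations are discussed in Section 7.

## 2. The algorithm for weighted constraints

Let $K\subset\mathcal R^d$, $d\ge2$, be a compact convex set that has the origin in its interior, and let $K^\circ=\{a\mid a^Tx\le1,\ x\in K\}$ be its polar. We call $K$ *round* if there is a constant $c>0$ such that, whenever $x\in K$ and $a\in K^\circ$ satisfy $a^Tx=1$, we have
$$1-a^Tx'\ge c\,\|x'-x\|^2,\quad x'\in K,\qquad 1-a'^Tx\ge c\,\|a'-a\|^2,\quad a'\in K^\circ. \tag{2.1}$$
The unit ball is round with $c=\frac12$. So is every body with a $C^2$ boundary of positive curvature, for a suitable $c$.

We consider homogeneous constraints $s_i(y)=z_i^Ty\ge0$, $i\in I$, on $y\in\mathcal R^r$, where $r>d$. They are weighted by a probability measure $\mu$ on $I$, and angle brackets denote integration over $i$. We require the vectors $z_i$ to be measurable in $i$, their lengths to be bounded above and away from zero, and $\langle zz^T\rangle$ to be positive definite. The cone $\mathcal C$ that the constraints define must have an interior, and $y_r$ must be positive at its nonzero points. Thus the feasible region $\mathcal S=\{y\in\mathcal C\mid y_r=1\}$ is a convex body in $D=r-1$ variables.

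These data are a *formulation* of $K$ if the vector $x$ of the first $d$ components of $y$ ranges over $K$ as $y$ ranges over $\mathcal S$. An *objective* is a nonconstant affine function of $x$ whose least value on $K$ is zero, so we retain Powell's "restrictive assumption" throughout. It is a positive multiple of $1-a^Tx$ for some $a\in\partial K^\circ$, and we write it as $h^Ty$. The potential function is
$$W(y)=\log h^Ty-\langle\log s(y)\rangle,\qquad y\in\operatorname{int}\mathcal C, \tag{2.2}$$
which is independent of the scaling of $y$. Apart from constant factors, it includes expressions (5.17) and (6.4) of Powell (1989).

Let $y$ be an interior point, scaled so that $h^Ty=1$, and define
$$H=\langle zz^T/s(y)^2\rangle,\qquad p=\langle z/s(y)\rangle=Hy,\qquad \kappa=h^TH^{-1}h.$$
An iteration minimizes $W$ along the direction $-H^{-1}\nabla W(y)=y-H^{-1}h$. It is more convenient to use the direction and the relative rates
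$$v=y-\kappa^{-1}H^{-1}h,\qquad u_i=s_i(v)/s_i(y), \tag{2.3}$$
because $h^Tv=0$. The equation $Hv=p-h/\kappa$ gives
$$\langle u\,s(\zeta)/s(y)\rangle=\langle s(\zeta)/s(y)\rangle-h^T\zeta/\kappa,\qquad \zeta\in\mathcal R^r. \tag{2.4}$$
By choosing $\zeta=v$ and $\zeta=y$, we find that a number $\lambda\in[0,1)$ is defined by
$$\lambda^2=\langle u^2\rangle=\langle u\rangle=1-1/\kappa. \tag{2.5}$$
Further, $\lambda>0$, because the right hand side of (2.4) is positive when $\zeta$ is a solution.

Both line searches visit multiples of the points $y-\tau H^{-1}h$. The original one allows $0\le\tau<1$ and the new one allows $0\le\tau<1/\kappa$. The objective is negative if $\tau>1/\kappa$, so the searches are equivalent, provided that we stop with the exact solution $v$ if $v\in\mathcal C$. The available reduction in $W$ is
$$\Delta(y,h)=\sup\{\langle\log(1+\alpha u)\rangle\mid\alpha\ge0,\ y+\alpha v\in\operatorname{int}\mathcal C\}. \tag{2.6}$$

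We say that a formulation has the *barrier property* if $\langle\log s(y)\rangle\to-\infty$ whenever $y$ tends to the boundary of $\mathcal S$. In this case, unless the algorithm stops, the supremum is attained at a unique interior point, which is the next iterate.

**Lemma 1** If $0<\beta\le\frac12$ and $y+2\beta v\in\mathcal C$, then $\Delta(y,h)\ge\frac12\beta\lambda^2$. If $\Delta(y,h)\ge\delta>0$, then $y+\delta v\in\mathcal C$.

**Proof** The first statement follows from (2.5) and the inequality $\log(1+t)\ge t-t^2$, $t\ge-\frac12$. The second holds because $\langle\log(1+\alpha u)\rangle\le\alpha\lambda^2\le\alpha$ and $\mathcal C$ is closed and convex. □

The next lemma contains all that we need to know about the exactness of the line search.

**Lemma 2** Let the supremum (2.6) be attained at $y^+=y+\alpha v$, let $p^+$ be the value of $p$ there, and put $G=\alpha\lambda^2$. Then we have
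$$\langle s(y)/s(y^+)\rangle=1,\qquad (1-4\alpha^{3/4})\,G\le\Delta(y,h)\le G\le\alpha, \tag{2.7}$$
and
$$p^+-h=(1-\alpha)(p-h)+q-Gh, \tag{2.8}$$
where $q=\langle\phi\,z/s(y)\rangle$ for some numbers $\phi_i\ge0$ that satisfy $\langle\phi\rangle=G$.

**Proof** We put $t_i=\alpha u_i$ and $\phi_i=t_i^2/(1+t_i)$. Stationarity gives $\langle t/(1+t)\rangle=0$, which is the first part of (2.7). Hence the identity $1/(1+t_i)=1-t_i+\phi_i$ yields $\langle\phi\rangle=\langle t\rangle=G$. The same identity provides $p^+=p-\alpha Hv+q$, which is equation (2.8) because $Hv=p-(1-\lambda^2)h$.

For $t>-1$ and $0<\theta<1$, the number $1+\theta t$ is the sum of $1-\theta$ and $\theta(1+t)$, so it is at least $(1-\theta)^{3/4}[\theta(1+t)]^{1/4}$. It follows that
$$0\le t-\log(1+t)=t^2\int_0^1\frac{\theta\,d\theta}{1+\theta t}\le 4t^2(1+t)^{-1/4}.$$
Thus Hölder's inequality gives $0\le G-\Delta(y,h)\le4\langle t^2\rangle^{3/4}\langle\phi\rangle^{1/4}=4\alpha^{3/4}G$. □

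From now on $C$ and $c$ denote positive constants whose values may change between occurrences. We will often use the fact that $n$ hyperplanes divide a $D$-dimensional space into at most $(n+1)^D$ cells, each hyperplane being assigned to one of its sides.

## 3. The reduction on a single iteration

For $n$ equally weighted constraints, Theorems 4 and 7 of Powell (1989) provide $\Delta(y,h)\ge1/(8n)$. We are going to show that only polytopes admit a bound of this kind, however many variables are added. The constants of this section depend on the formulation. The first step is that good progress for every objective forces $H$ to be large in the directions that change an objective.

**Lemma 3** Let $y$ be an interior point of $\mathcal S$, and suppose that $\Delta(y,h)\ge\delta$ for every objective, where $0<\delta\le1$. Then every objective satisfies
$$(h^T\zeta/h^Ty)^2\le\bar\kappa\,\langle(s(\zeta)/s(y))^2\rangle,\qquad\zeta\in\mathcal R^r, \tag{3.1}$$
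where $\bar\kappa=C\delta^{-48}\ge1$.

**Proof** We scale all objectives so that $h^Ty=1$, and we write $(h,h')=h^TH^{-1}h'$ and $|h|^2=(h,h)$. By the Cauchy–Schwarz inequality, it is sufficient to prove $|h|^2\le\bar\kappa$. Lemma 1 gives $h'^T(y+\delta v)\ge0$, where $v$ is the direction for $h$ and where $h'$ is any objective. Therefore we have
$$(h,h')\le(2/\delta)\,|h|^2. \tag{3.2}$$

Two objectives with opposite unit gradients have values that sum to a width of $K$. Hence either $h$ or its opposite objective has bounded Euclidean length after our scaling, and we call this one $h_0$. The residuals are bounded on $\mathcal S$, so the least eigenvalue of $H$ is at least $c$, which gives $|h_0|\le C$.

Suppose that $|h|>(7/\delta)^{24}|h_0|$. By rotating the gradient in a plane, we join $h_0$ to $h$ by a continuous path of objectives in a three-dimensional linear space. The path includes 25 vectors whose norms are $(7/\delta)^j|h_0|$, $j=0,1,\ldots,24$. We express them in coordinates that are orthonormal for $(\cdot,\cdot)$. Two of them lie in the same octant and have their coordinates of largest modulus in the same position, so the cosine of the angle between them is at least $\frac13$. Their norms differ by a factor of at least $7/\delta$, which contradicts (3.2). □

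**Theorem 4** For any formulation of $K$ in $D$ variables, let $\delta(\varepsilon)$ be the infimum of $\Delta(y,h)$ over all objectives and all $y\in\mathcal S$ whose distance from the boundary of $\mathcal C$ is at least $\varepsilon$. If $K$ is not a polytope, then $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. If $K$ is round, then $\delta(\varepsilon)\le\varepsilon^{1/(200D)}$ for all sufficiently small $\varepsilon$.

**Proof** We assume $\delta(\varepsilon)\ge\delta$ for some $\delta\in(0,1]$, and we take $\bar\kappa$ from Lemma 3. Let $x_1,\ldots,x_M$ be distinct exposed points of $K$, and let $b_j\in\mathcal S$ project to $x_j$. Let $h_j$ be an objective of the form $1-a^Tx$ that vanishes on $K$ only at $x_j$, and put $\gamma=\min_{j\ne l}h_j^Tb_l>0$.

We fix the centre $y^\circ$ of a ball of radius 3 in $\mathcal C$, and we define $y_j=b_j+\varepsilon y^\circ$. If $\varepsilon$ is small and $0<t\le1$, then the last component of $y=y_j+ty_l$ is at most 3. Hence the multiple of $y$ in $\mathcal S$ is at least $\varepsilon$ from the boundary. We apply (3.1), which is unaffected by the scaling of $y$, with $h=h_j$ and $\zeta=ty_l$. We have $h_j^Ty_j\le C\varepsilon$ and $h_j^T\zeta\ge t\gamma$. Therefore the condition $t\gamma\ge C\varepsilon$ implies
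$$\left\langle\left(\frac{t\,s(y_l)}{s(y_j)+t\,s(y_l)}\right)^{2}\right\rangle\ge\frac1{4\bar\kappa},\qquad j\ne l. \tag{3.3}$$

We will also use a standard sampling argument. If each of $M(M-1)$ subsets of $I$ has measure at least $1/(8\bar\kappa)$, then some list of $m=\lceil16\bar\kappa\log M\rceil$ indices meets all of them. Indeed, $m$ independent draws fail with probability at most $M(M-1)e^{-m/(8\bar\kappa)}<1$.

First let $\delta$ be independent of $\varepsilon$. Taking the limits $\varepsilon\to0$ and then $t\to0$ in (3.3), we find by dominated convergence that
$$\mu\{i\mid s_i(b_j)=0<s_i(b_l)\}\ge1/(4\bar\kappa),\qquad j\ne l.$$
Thus there is a list of $m$ constraints in which the points $b_j$ have different active sets. An active set is determined by the span of at most $r$ of its members, so $M\le(m+1)^r$, which bounds $M$. Therefore $K$ has finitely many exposed points. By Straszewicz's theorem it is the closed convex hull of these points, so it is a polytope. The first assertion follows, since $\delta(\varepsilon)$ is monotonic.

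Now let $K$ be round and let $\delta=\varepsilon^{1/(200D)}$, so that $\bar\kappa=C\varepsilon^{-0.24/D}$. We pick $M=\lfloor\varepsilon^{-1/3}\rfloor$ boundary points whose mutual distances are at least $c/M$. Condition (2.1) shows that they are exposed and that $\gamma\ge c\varepsilon^{2/3}$. The choice $t=(32\bar\kappa)^{-1/2}\ge c\varepsilon^{0.06}$ satisfies $t\gamma\ge C\varepsilon$ for small $\varepsilon$. The integrand of (3.3) is at most one, and it is at most $4t^2$ where $s_i(y_l)\le2s_i(y_j)$. Hence we have
$$\mu\{i\mid s_i(y_l)>2s_i(y_j)\}\ge1/(8\bar\kappa),\qquad j\ne l,$$
and we take a list of $m$ constraints that meets these sets.

The points $y_j$ have a common last component, and their residuals are in $[c\varepsilon,C]$. They are separated from each other by the hyperplanes on which a listed residual equals a power of two in this range. It follows that
$$M\le(Cm\log\varepsilon^{-1})^D\le C\varepsilon^{-0.24}(\log\varepsilon^{-1})^{2D},$$
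which is false for small $\varepsilon$. □

## 4. A formulation that has one more variable

The conflict that Powell mentions cannot be avoided in the original variables of the disc. Indeed, on the circle each residual has the form $\alpha_i+\beta_i\cos(\theta-\theta_i)$, where $\alpha_i\ge\max(|\beta_i|,c)$. By his formula (6.5), the mean over $\theta$ of its logarithm is at least $\log(\alpha_i/2)$. Hence, for any $\mu$, Fubini's theorem makes $\langle\log s\rangle$ finite at almost every point of the circle, and by concavity it is bounded on the radii to these points.

We therefore introduce a variable $w$, and we arrange that the feasible region is curved only where the single constraint $w\ge0$ is active. For each positive integer $j$ we take a maximal subset of $\partial K^\circ$ whose points are at least $2^{-j}$ apart. We move each point to a nearest element of $K^\circ\cap4^{-j}\mathcal Z^d$, where $\mathcal Z$ denotes the integers, and we call the resulting list $E_j$. The moves have length at most $C4^{-j}$, because $K^\circ$ is convex and has an interior. Further, $|E_j|\le C2^{jd}$. Our constraints and weights are
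$$\left.\begin{array}{lll} w\ge0, & & \text{weight } 1-\eta,\\[2pt] a^Tx+w/j\le1, & a\in E_j,\ \ j=1,2,3,\ldots, & \text{weight } \eta\,2^{-j}/|E_j|,\end{array}\right\} \tag{4.1}$$
where $0<\eta\le\frac12$ is a parameter. They are made homogeneous by writing $y=(x,w,1)$. We call $j$ the *level* of a constraint. The construction does not depend on the objective.

We put $\tau_a(x)=1-a^Tx$ and $\rho(x)=\min\{\tau_a(x)\mid a\in K^\circ\}$, so $K$ is the set where $\rho\ge0$. Every $x\in\mathcal R^d$ can be written as $(1-\rho(x))\,\bar x$ with $\bar x\in\partial K$, which gives
$$\tau_a(x)=\rho(x)+(1-\rho(x))\,\tau_a(\bar x). \tag{4.2}$$
We let $\bar a\in\partial K^\circ$ satisfy $\bar a^T\bar x=1$. Before the rounding, some point $b$ of level $j$ is within $2^{-j}$ of $\bar a$. Hence we have
$$\min\{\tau_a(x)\mid a\in E_j\}\le\rho(x)+C\,2^{-j}\|x\|. \tag{4.3}$$

If $K$ is round, then $2^{-j}$ can be replaced by $4^{-j}$ in this bound. To prove it, we let $x_b\in K$ satisfy $b^Tx_b=1$. Then the relation
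$$c\,\|\bar x-x_b\|^2\le\tau_b(\bar x)\le(\bar a-b)^T(\bar x-x_b)\le2^{-j}\|\bar x-x_b\|$$
implies $\tau_b(\bar x)\le4^{-j}/c$.

**Theorem 5** For every $K$, the system (4.1) is a formulation of $K$ in $d+1$ variables that has the barrier property. For every objective and every interior starting point, either the algorithm stops at a solution, or the objective values of the iterates, scaled to lie in $\mathcal S$, tend to zero.

**Proof** The point $(x,0)$ is feasible for every $x\in K$, while (4.3) shows that no $x$ outside $K$ can occur. The point $(0,\frac12)$ is interior. Further, (4.3) implies that a vector of $\mathcal C$ with $y_r\le0$ has $x=0$ and $y_r=0$, and then $w=0$ too. In particular the constraint vectors span $\mathcal R^r$. Since all the weights are positive, we have a formulation.

Let $(x,w)$ be feasible with $w>0$. The inequalities $w\le j(\rho(x)+C2^{-j})$ hold for all $j$, so $\rho(x)>0$. The constraints of levels $j\ge2w/\rho(x)$ have residuals of at least $\frac12\rho(x)$, and only finitely many constraints remain. Therefore, if the point is on the boundary, one of them is active. It follows that every boundary point, including those with $w=0$, has an active constraint of positive weight. The residuals are bounded above on $\mathcal S$, so the barrier property holds.

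Thus, for each $\varepsilon>0$, the conditions $W(y)\le W(y^{(1)})$ and $h^Ty\ge\varepsilon$ define a compact subset of the interior of $\mathcal S$, where $y^{(1)}$ is the starting point. On this set $W$ and the rates $u_i$ are uniformly bounded, and $\lambda$ is bounded away from zero. Hence Lemma 1 gives a fixed reduction in $W$ whenever an iteration starts in the set. Since $W$ never increases, this happens only finitely often. □

## 5. Sequences of iterations

Theorem 4 applies to the system (4.1), so a good rate of convergence requires a proof that poor iterations are rare. Equation (2.8) suggests why they may be. A very short step adds to $p-h$ a nonnegative combination $q$ of the constraint vectors. Later steps diminish this term only by the factors $1-\alpha$, so its effect persists until the step-lengths have accumulated.

In this section the formulation is general. We consider $N$ consecutive iterations $y^{(k+1)}=y^{(k)}+\alpha_kv^{(k)}$, $k=1,\ldots,N$, each of which attains the supremum (2.6). All iterates are scaled so that $h^Ty^{(k)}=1$. We call two such points $y$ and $y'$ *close* if $\frac12\le s_i(y')/s_i(y)\le2$ for every $i$. In this case the numbers $\sigma_i=s_i(y')/s_i(y)-1$ satisfy $\sigma_i-\log(1+\sigma_i)\ge\frac14\sigma_i^2$, and (2.4) gives $\langle\sigma\rangle=\langle u\sigma\rangle$. Writing $\|\sigma\|^2=\langle\sigma^2\rangle$, we obtain
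$$W(y)-W(y')+\tfrac14\|\sigma\|^2\le\langle\sigma\rangle\le\lambda\|\sigma\|, \tag{5.1}$$
where $\lambda$ is evaluated at $y$. In particular, $W(y)-W(y')\le\lambda^2$.

**Lemma 6** If $y^{(k)}$ and $y^{(l)}$ are close, where $k<l$, and if $A=\alpha_k+\cdots+\alpha_{l-1}\le\frac1{16}$, then $\alpha_k\le288A^{3/2}$.

**Proof** We define $\sigma$ by $y=y^{(k)}$ and $y'=y^{(l)}$, and we put $\Gamma=G_k+\cdots+G_{l-1}$ and $U=W(y^{(k)})-W(y^{(l)})$. Condition (2.7) gives
$$U\ge(1-4A^{3/4})\,\Gamma\ge\tfrac12\Gamma. \tag{5.2}$$
Repeated use of (2.8) yields
$$p_l-h=P_k(p_k-h)+\sum_{m=k}^{l-1}P_{m+1}(q_m-G_mh),$$
where $P_m=\prod_{j=m}^{l-1}(1-\alpha_j)$ lies in $[1-A,1]$.

We take the scalar product of this equation with $y^{(l)}$. The left hand side gives zero, and $(p_k-h)^Ty^{(l)}=\langle\sigma\rangle\ge0$. Every $q_m^Ty^{(l)}$ is nonnegative, and closeness provides $q_k^Ty^{(l)}\ge\frac12G_k$. Hence we have
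$$\langle\sigma\rangle+\tfrac12G_k\le\Gamma/(1-A)\le(1+2A)\,\Gamma.$$
Subtracting $U$, and using (5.1) and (5.2), we deduce
$$\tfrac14\|\sigma\|^2+\tfrac12\alpha_k\lambda_k^2\le6A^{3/4}\Gamma\le12A^{3/4}\lambda_k\|\sigma\|\le\tfrac14\|\sigma\|^2+144A^{3/2}\lambda_k^2.$$
The lemma follows because $\lambda_k>0$. □

The point of the next theorem is that the least reduction $\delta$ enters only through its logarithm.

**Theorem 7** Suppose that $y^{(1)},\ldots,y^{(N)}$ can be divided into at most $B$ classes of mutually close points, where $B\ge2$. Suppose also that each of the $N$ iterations reduces $W$ by at least $\delta\in(0,1)$. Then
$$\log N\le C\log B\;\log\left(2+\frac{\log\delta^{-1}}{\log B}\right), \tag{5.3}$$
where $C$ is an absolute constant.

**Proof** We assign each iteration to the class of its starting point. We put $\omega_0=(100B)^{-6}$, and we call an iteration long if $\alpha_k>\omega_0$. By Lemma 1, a long iteration reduces $W$ by at least $\frac14\omega_0\lambda_k^2$.

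Let $k_1<\cdots<k_m$ be the long iterations of one class, and put $U_j=W(y^{(k_j)})-W(y^{(k_m)})$. Inequality (5.1) gives $U_j\le\lambda_{k_j}^2\le1$, so we have $U_{j+1}\le(1-\frac14\omega_0)U_j$. Moreover, $U_{m-1}\ge\delta$ if $m\ge2$. Therefore the total number of long iterations is at most
$$N_0=B\,(2+4\omega_0^{-1}\log\delta^{-1}). \tag{5.4}$$

Next we consider a run of consecutive iterations whose step-lengths are at most $\omega$, where $\omega\le\omega_0$. We claim that their sum is at most $2B\omega$. Otherwise some initial part of the run has a sum $A$ in $(2B\omega,3B\omega]$. In this part, the last iterations of the classes contribute at most $B\omega$ to $A$. For any other iteration $k$, let $l$ be the next one of its class, and put $A_k=\alpha_k+\cdots+\alpha_{l-1}$. Lemma 6 gives $\alpha_k\le288A^{1/2}A_k$, and the numbers $A_k$ of one class sum to at most $A$. Hence the choice of $\omega_0$ provides
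$$A\le B\omega+288BA^{3/2}\le B\omega+\tfrac12A,$$
which is a contradiction.

We now apply Lemma 6 to the whole run. All but at most $B$ of its iterations satisfy
$$\alpha_k\le288\,(2B\omega)^{3/2}\le\omega^{5/4}.$$
Therefore, if $T(\omega)$ is the greatest length of such a run, we have
$$T(\omega)+1\le(B+1)\,\{T(\omega^{5/4})+1\}.$$
Further, (2.7) shows that $T(\omega)=0$ for $\omega<\delta$. Thus $T(\omega_0)+1\le(B+1)^J$, where $J$ is the least nonnegative integer such that $(5/4)^J\log\omega_0^{-1}>\log\delta^{-1}$. It follows that $N+1\le(N_0+1)(B+1)^J$, which implies (5.3). □

In order to count classes we need a lower bound on the residuals. We use the following consequence of the Cauchy–Binet formula (Dikin, 1974; Ben-Tal and Teboulle, 1990). Let $Z$ have $r$ rows and rank $r$, and let $\Omega$ be a positive diagonal matrix. Then $\Omega Z^T(Z\Omega Z^T)^{-1}b$ is a convex combination of the basic solutions of $Z\nu=b$, which are the solutions that are supported on $r$ independent columns.

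**Lemma 8** Let $Q\ge2$ be an upper bound on the lengths of $h$, of every $z_i$, and of $y^{(1)},\ldots,y^{(N)}$. Let $I_0\subset I$ be a finite set with the following properties.

(a) The vectors $\{z_i\mid i\in I_0\}$ span $\mathcal R^r$, and every nonsingular matrix whose columns are $r$ of them has an inverse of norm at most $Q$.

(b) For $i\in I_0$, the weight $\mu_i$ and the residual $s_i(y^{(1)})$ are at least $1/Q$.

(c) For $i\notin I_0$ and $k\le N$, the residual $s_i(y^{(k)})$ is at least $1/Q$.

Then all residuals of $y^{(1)},\ldots,y^{(N)}$ are at least $Q^{-16}$, and each of the $N$ iterations reduces $W$ by at least $Q^{-70}$.

**Proof** At any of these points the residuals are at most $Q^2$. By considering one basis from $I_0$, we see that the least eigenvalue of $H$ is at least $Q^{-7}$. Hence $\xi=y-v=H^{-1}h/\kappa$ has length at most $Q^8$.

Let $H_0$ be the contribution of $I_0$ to $H$. Condition (c) gives $\|H-H_0\|\le Q^4$, so the length of $b=H_0\xi=h/\kappa-(H-H_0)\xi$ is at most $Q^{13}$. We apply the quoted result with $\Omega=\operatorname{diag}(\mu_i/s_i^2)$. It shows that the numbers
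$$\nu_i=\mu_i\,z_i^T\xi/s_i^2=\mu_i(1-u_i)/s_i,\qquad i\in I_0,$$
have moduli at most $Q^{14}$. Therefore $1-u_i\le Q^{15}s_i$, so a residual that is at most $Q^{-15}$ does not decrease. Moreover, the first part of (2.7) gives $s_i(y^+)\ge\mu_is_i(y)$. The bound on the residuals follows by induction.

We now have $|u_i|\le1+Q^{25}\le Q^{26}$ for every $i\in I$. Let $y^*$ be a solution, scaled to unit length, and put $f_i=s_i(y^*)/s_i(y)\in[0,Q^{17}]$. One basis from $I_0$ gives $\langle f\rangle\ge Q^{-4}$, while (2.4) gives $\langle f\rangle=\langle uf\rangle\le\lambda Q^{17}$. Thus $\lambda\ge Q^{-21}$, and we apply Lemma 1 with $\beta=Q^{-27}$. □

## 6. The number of iterations of the example

We return to the system (4.1). When $\eta$ is small, the potential function prevents $w$ from being much less than the objective. If $K$ is round, the iterates with a given objective value are then confined to a region where only a few constraints need individual attention.

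**Theorem 9** Let $K$ be round. There is a constant $C$ that depends only on $K$, and for each interior starting point there is a number $L_0$, with the following property. If $L\ge L_0$ and $1/L\le\eta\le\frac12$, then, for every objective $1-a_*^Tx$ with $a_*\in\partial K^\circ$, the algorithm applied to (4.1) finds a point whose objective value is less than $\varepsilon=e^{-L}$ within
$$\exp\{C\,\Theta\log(2+L/\Theta)\},\qquad\Theta=\eta L+\log L, \tag{6.1}$$
iterations. In particular, for each $\theta>0$, a sufficiently small fixed $\eta$ gives $O(\varepsilon^{-\theta})$ iterations. The choice $\eta=1/L$ gives $\exp(O((\log\log\varepsilon^{-1})^2))$ iterations.

**Proof** We consider any initial sequence of $N$ iterations that do not stop the algorithm, and whose starting points $(x,w)$ have objective values of at least $e^{-L}$. We put $R=e^\Theta=Le^{\eta L}$. Thus, for large $L$, constants and powers of $L$ are bounded by powers of $R$. We divide the points into at most $CL$ groups, according to the power of two, $\gamma$ say, that satisfies
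$$\tfrac12\gamma<\tau_{a_*}(x)\le\gamma,$$
and we study one group.

First we bound $w$. Because $W$ does not increase and the residuals are bounded above, we have $(1-\eta)\log w\ge\log\tau_{a_*}(x)-C'$, where $C'$ depends on the starting point but not on $\eta$ or $a_*$. Hence $\log w\ge\log\tau_{a_*}(x)-2\eta L-2C'$, so $w\ge\gamma R^{-3}$ if $L_0$ is large enough.

The round form of (4.3) gives $w/j\le\rho(x)+C_04^{-j}$ for all $j$, where $C_0$ is a constant. Let $m$ be the least positive integer such that $C_0\,m(m+1)\,4^{-m}\le\gamma R^{-3}$. Its minimality implies
$$m\le CL\qquad\text{and}\qquad4^m\gamma\le R^C. \tag{6.2}$$
The choice $j=m$ yields $w/m\le\rho(x)+w/[m(m+1)]$. Therefore we have
$$\gamma R^{-3}\le w\le(m+1)\,\rho(x)\le(m+1)\,\gamma. \tag{6.3}$$

Next we consider the cap $K_\gamma=\{x\in K\mid\tau_{a_*}(x)\le\gamma\}$. By (2.1), its diameter is at most $C\gamma^{1/2}$. Conditions (2.1) and (4.2) also give $\tau_a(x)\ge c\|a-\bar a\|^2$ for all $x\in K$ and $a\in K^\circ$. Applying this inequality to both $a$ and $a_*$, we find
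$$\|a-a_*\|^2\le C_1(\tau_a(x)+\gamma),\qquad x\in K_\gamma, \tag{6.4}$$
for some constant $C_1$. It follows that any three points $x$, $x'$ and $x''$ of the cap satisfy
$$|\tau_a(x')-\tau_a(x'')|\le\gamma+C\gamma^{1/2}\|a-a_*\|\le C(\tau_a(x)+\gamma). \tag{6.5}$$

We call a constraint of level $j$ *exceptional* if $j\le m+1$ and $\|a-a_*\|^2\le C_1(2m+3)\gamma$, and otherwise we call it *ordinary*. The points of level $j$ were $2^{-j}$ apart before rounding, so at most $\{C+C2^j(m\gamma)^{1/2}\}^d$ of them are exceptional. By (6.2), there are at most $R^C$ exceptional constraints altogether.

Let $s=\tau_a(x)-w/j$ be an ordinary residual at a point of the group. If $j\ge m+2$, then (6.3) and $\rho(x)\le\tau_a(x)$ give $s\ge\tau_a(x)/(m+2)$. If $j\le m+1$, then (6.4) gives $\tau_a(x)>2(m+1)\gamma\ge2w$, so $s\ge\frac12\tau_a(x)$. Moreover, (6.3) shows that $\tau_a(x)\ge\gamma R^{-C}$. Thus in both cases we have
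$$s\ge R^{-C}(\tau_a(x)+\gamma). \tag{6.6}$$

We can now apply Lemma 8 to the whole sequence, after dividing each point by its objective value. We let $I_0$ contain $w\ge0$ and all constraints of levels up to $\lceil CL\rceil$, where $C$ is so large that the exceptional constraints of every group are included. These constraints span $\mathcal R^r$ when $L$ is large. A constraint vector of level $j$ becomes integral on multiplication by $j4^j$, so Cramer's rule gives condition (a) with $Q=e^{CL}$. Condition (b) and the bounds on the lengths hold for such a $Q$ when $L\ge L_0$, and condition (c) follows from (6.6). Hence every iteration reduces $W$ by at least $\delta=e^{-CL}$. Further, on returning to the scaling of $\mathcal S$, all residuals are in $[e^{-CL},C]$.

It remains to count classes. Our group lies in the convex body $X=K_\gamma\times[0,(m+1)\gamma]$. Let $f$ be an ordinary residual, or $w$, or the objective. By (6.3), (6.5) and (6.6), the variation of $f$ over $X$ is at most $V=R^C$ times the value of $f$ at any point of the group. We use the norm whose unit ball is $X-X$. The usual comparison of volumes covers $X$ by at most $(1+40V)^{d+1}$ sets of diameter at most $1/(10V)$. At two points of the group in one such set, the values of each $f$ differ by a factor of at most $1.1$.

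We subdivide these sets by the hyperplanes on which an exceptional residual equals a power of $1.5$ in $[e^{-CL},C]$. There are at most $R^C$ hyperplanes, so they form at most $R^C$ cells. Two points of the group that share a set and a cell are close after division by their objective values, because $1.5\times1.1<2$. Summing over the groups, we have at most $R^C$ classes.

Theorem 7 now gives (6.1), the possible addition of one final iteration being absorbed by the constant. The two special cases follow because $\eta\log(2+1/\eta)\to0$ as $\eta\to0$, and because $\Theta=1+\log L$ when $\eta=1/L$. □

The example has a version in which the algorithm is the ordinary one for linear programming.

**Corollary 10** Let $K$ be the unit disc and let $L$ be a large integer. Take the constraints (4.1) of levels $1,\ldots,L$ once each, and add $L-1$ copies of $w\ge0$ for each of them. This problem has three variables and $n$ constraints, where $n$ is of magnitude $L2^L$. Its feasible region projects to a polygon between $K$ and $(1+C4^{-L})K$. Let the weights be equal, let the starting point be $(x,w)=(0,\frac12)$, and let the objective be an affine function of $x$ with a unit gradient and with least value zero on the polygon. Then an objective value below $1/n$ is found in $\exp(O((\log\log n)^2))$ iterations.

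**Proof** The statements on the size and the projection follow from the construction and from the round form of (4.3). The copies of $w\ge0$ act as one constraint of weight $1-\eta$, where $\eta=1/L$. The other weights are $1/n\ge e^{-CL}$.

The objective is $\tau_{a_*}(x)$ plus a constant in $[0,C4^{-L}]$. We repeat the proof of Theorem 9, using this objective to form the groups and to bound $w$ below. Level $m$ is present, because (6.2) gives $4^m\le L^Ce^L$, so $m<L$. Thus $w\le(m+1)\rho(x)$ still holds, which shows that the points of each group have $x\in K_\gamma$. The remainder is unchanged, with $I_0=I$. Finally, $e^{-L}<1/n$ for large $L$. □

Theorem 7 also restricts the examples on which the algorithm can be slow. In fixed dimension, redundant constraints alone cause little deterioration.

**Corollary 11** Let a formulation in $D$ variables have $n$ equally weighted constraints, and let $\mathcal S$ have $F$ facets. Suppose that $n\le e^L$, where $L\ge2$, that $h$ and the vectors $z_i$ have integer components of modulus at most $e^L$, and that the residuals of the starting point in $\mathcal S$ are at least $e^{-L}$. Then an objective value below $e^{-L}$ is found within
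$$\exp\left\{C\log(FL)\,\log\left(2+\frac{\log n}{\log(FL)}\right)\right\}$$
iterations, where $C$ depends only on $D$. For fixed $D$, this number is $n^{o(1)}$ if $FL=n^{o(1)}$.

**Proof** Cramer's rule bounds the vertices of $\mathcal S$ and the inverses in condition (a). Hence Lemma 8 applies, with $I_0=I$ and $Q=e^{CL}$, until the accuracy is achieved. We cut the space $h^Ty=1$ by the hyperplanes on which the residual of a facet is a power of two in $[Q^{-16},Q^2]$, which gives at most $(CFL)^D$ cells. Every constraint is a nonnegative combination of the facet constraints, so iterates in one cell are close. We apply Theorem 7 with Powell's value $\delta=1/(8n)$. □

## 7. Discussion

In the finite theory, convergence is deduced from a guaranteed reduction on every iteration. We have found that these two properties separate when the constraints are infinite in number. The guarantee belongs to polytopes only. Convergence can be obtained for every convex body, and for round bodies its rate is much better than the worst single iteration suggests.

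Our results count iterations in exact arithmetic, with the optimal value known. Each iteration on (4.1) involves infinite sums, and the constants depend on the dimension and the body, so we do not propose the construction as a practical method. Because the objective need not decrease monotonically, the bounds of Section 6 refer to the first iterate that achieves the accuracy. Theorem 4 concerns the worst point and objective, and it does not assert that a given run meets them.

Two questions remain. The bound for $\eta=1/L$ is $L^{O(\log L)}$, which falls short of a polynomial in $L$. The extra logarithm comes only from the recursion on $T(\omega)$ in Theorem 7, which makes no use of the dimension, and we do not know whether it can be removed. Secondly, the proof of Theorem 9 needs roundness, since a flat optimal face with a curved rim allows many more classes of points. For such bodies we have proved only convergence.
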